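\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage{times}
\usepackage{enumerate}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Tr}{Tr}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}

\numberwithin{equation}{section}

\begin{document}

\title{A first order proof of Soravia's condition\\ for second order controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Soravia proved that a smooth target is small time locally attainable, with at most one switch, at a boundary point where all the vector fields of a control system are tangent, provided that the function defining the target satisfies a strict degenerate elliptic inequality. We give a short proof of this theorem, with a misprint in the inequality corrected. The proof replaces the trajectory by a broken line and integrates a linear function along each segment. It only needs the vector fields to be continuous, the function to be $C^1$, and its derivatives along two of the fields to be differentiable at the point. For $C^1$ fields, a $C^2$ boundary and controls in the unit ball, we also give short proofs that the inequality is necessary for a square root bound on the minimum time, when the system is symmetric, or affine with a sign condition on the drift. An example shows that the sign condition cannot be dropped.
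\end{abstract}

\bigskip\noindent\emph{2020 Mathematics Subject Classification:}\enspace Primary 93B05; Secondary 49L20, 35F21.

\section{Introduction}

We consider the control system
\begin{equation}\label{eqsys}
\left\{\begin{array}{l}\dot x_t=f(x_t,a_t),\\
x_0=x\in\R^n,
\end{array}\right.
\end{equation}
with measurable controls taking values in a compact set $A\subset\R^m$ and a continuous map $f:\R^n\times A\to\R^n$. The target $\mathcal T$ is a closed set which agrees, near a given point $\bar x$, with the sublevel set $\{x:u(x)\leq u(\bar x)\}$ of a function $u\in C^1(\R^n)$. The minimum time $T(x)$ is the infimum of the times at which trajectories of (\ref{eqsys}) meet $\mathcal T$. The target is \emph{small time locally attainable} (STLA) at $\bar x$ if $T(x)\to0$ as $x\to\bar x$.

The target is STLA when some vector field of the system points strictly into it at $\bar x$. This is Petrov's first order condition, see \cite{pe,bcd}. We are concerned with points where the fields are instead tangent,
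\begin{equation}\label{eqtangent}
\nabla u(\bar x)\cdot f(\bar x,a)=0\quad\hbox{for all }a\in A,
\end{equation}
and with the second order estimate
\begin{equation}\label{eqestimate}
T(x)\leq C|x-\bar x|^{1/2}\quad\hbox{for $x$ near }\bar x.
\end{equation}
Given $a_1,a_2\in A$, write $f_i=f(\cdot,a_i)$ and $[f_1,f_2]=Df_2\,f_1-Df_1\,f_2$. The main theorem of Soravia \cite[Theorem 3.1]{so20} derives (\ref{eqestimate}), for $f$ of class $C^2$ and $u\in C^3$, from (\ref{eqtangent}) and the degenerate elliptic inequality
\begin{equation}\label{eqpde}
\begin{aligned}
\max_{a_1,a_2\in A}\Big\{&-\Tr\big(D^2u\;(f_1+f_2)\otimes(f_1+f_2)\big)\\
&-\big(D(f_1+f_2)\,(f_1+f_2)+[f_1,f_2]\big)\cdot\nabla u\Big\}>0\quad\hbox{at }\bar x.
\end{aligned}
\end{equation}
Moreover, a piecewise constant control with at most one switch reaches the target.

We must point out a misprint. In the November 2019 version of \cite{so20}, whose numbering we follow, the trace term is printed with $f_1\otimes f_2$. Read literally, that statement is false, see Example \ref{exmisprint}. The intended inequality is (\ref{eqpde}): it is the one used in the proof in \cite{so20}, and its operator is the one displayed in \cite[Theorem 3.4]{so19} and \cite[Remark 2.8]{so23}.

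We know of two proofs of the theorem. The one in \cite{so20}, given for symmetric systems in \cite{so19}, expands the end point of a switching trajectory to second order, which produces the Lie bracket. It composes the result with the second order Taylor formula for $u$, and then estimates the coefficients and the cubic remainder in a neighborhood of $\bar x$. The later paper \cite{so23} treats conditions of any order. It works directly with $u(x_t)$, nests Taylor formulas along the successive flows with locally uniform remainders, and passes from $\bar x$ to nearby initial points by Gronwall's inequality. At second order its expansions are stated for $C^1$ fields and $u\in C^2$. For related conditions we refer to Krastanov and Quincampoix \cite{kq}, Marigonda \cite{ma}, and Bardi, Feleqi and Soravia \cite{bfs}.

Our aim is to show that first order calculus at the single point $\bar x$ is enough. To know the variation of $u$ over a time $t$ up to $o(t^2)$, we need its rate of change $\nabla u\cdot f$ only up to $o(t)$. Hence we need the trajectory only up to $o(t)$, and to this accuracy it is a broken line. An initial displacement of order $t^2$ does not change the broken line, so all the initial points required by (\ref{eqestimate}) are handled in the same computation. The second order Taylor formulas, their uniformity in the base point and the comparison of trajectories all disappear. As a result the proof applies to vector fields that are not even Lipschitz continuous.

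We also shorten the proofs of the characterisations in \cite{so20} for symmetric and affine systems. An observation on the kernel of a semidefinite matrix replaces the singular value argument for symmetric systems. The conditions for an interior minimum replace the three cases for affine systems. The part of the necessary condition of \cite{bfs} that is needed is proved directly.

The one switch controls and the quantities $H,Q,S,K$ below are Soravia's \cite{so19,so20}, and we share with \cite{so23} the choice of following $u(x_t)$. Freezing the velocity while linearising its normal component is in the spirit of nilpotent approximation, see Hermes \cite{he}. No result of these papers is used in our proofs.

Throughout, $B_r(x)$ is a closed ball, $d(x)$ is the distance from $x$ to $\mathcal T$, and ${}^tS$ is the transpose of $S$. The symbols $\nabla$ and $D$ act on the state variable. We call $f$ of class $C^k$ if its derivatives in $x$ up to order $k$ are continuous in $(x,a)$.

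Section 2 fixes the notation and Section 3 proves the main theorem. Sections 4 and 5 contain the characterisations for symmetric and affine systems, and Section 6 gives three examples.

\section{Preliminaries}

Let $M>0$ bound $|f|$ on $B_1(\bar x)\times A$. Every trajectory starting at $x\in B_{1/2}(\bar x)$ satisfies
\begin{equation}\label{eqspeed}
|x_s-x|\leq Ms,\quad 0\leq s\leq 1/(2M).
\end{equation}
For a piecewise constant control, a trajectory exists on this interval by Peano's theorem. We do not need it to be unique. The rate of change of $u$ along trajectories is
$$h(x,a)=\nabla u(x)\cdot f(x,a).$$
Whenever the gradients exist, we set
$$H(a,b)=f(\bar x,a)\cdot\nabla h(\bar x,b),\qquad
Q(a_1,a_2)=H(a_1,a_1)+2H(a_1,a_2)+H(a_2,a_2).$$
For $t>0$, the one switch control associated with $a_1,a_2\in A$ is
\begin{equation}\label{eqswitch}
a_1\ \hbox{ on }[0,t),\qquad a_2\ \hbox{ on }[t,2t].
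\end{equation}

\section{The sufficient condition for second order controllability}

We state the result under the assumptions that the proof uses.

\begin{thm}\label{thmmain}
Let $f$ be continuous and $u\in C^1(\R^n)$. Let $a_1,a_2\in A$ be such that $h(\cdot,a_1)$ and $h(\cdot,a_2)$ are differentiable at $\bar x$ and
$$h(\bar x,a_1)+h(\bar x,a_2)=0,\qquad Q:=Q(a_1,a_2)<0.$$
Fix $c>(2|\nabla u(\bar x)|/|Q|)^{1/2}$. If $x\neq\bar x$ is close enough to $\bar x$ and $t=c|x-\bar x|^{1/2}$, then every trajectory starting at $x$ with the control (\ref{eqswitch}) satisfies $x_{2t}\in\mathcal T$. In particular $\mathcal T$ is STLA at $\bar x$, and (\ref{eqestimate}) holds with $C=2c$.
\end{thm}

\begin{proof}
We may take $\bar x=0$ and $u(0)=0$. Put $v_i=f(0,a_i)$ and $p_i=\nabla h(0,a_i)$, and let $x\to0$, so that $t\to0$ and $|x|=t^2/c^2=o(t)$. By (\ref{eqspeed}) and the continuity of $f$, the velocity is $v_1+o(1)$ before the switch and $v_2+o(1)$ after it. Hence, uniformly for $s\in[0,t]$,
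$$x_s=sv_1+o(t),\qquad x_{t+s}=tv_1+sv_2+o(t).$$
We insert these points in $h(y,a_i)=h(0,a_i)+p_i\cdot y+o(|y|)$. The two constant terms cancel, and
\begin{align*}
u(x_{2t})-u(x)&=\int_0^t\big(h(x_s,a_1)+h(x_{t+s},a_2)\big)\,ds\\
&=\int_0^t\big(p_1\cdot sv_1+p_2\cdot(tv_1+sv_2)\big)\,ds+o(t^2)=\frac Q2\,t^2+o(t^2).
\end{align*}
Since $u(x)\leq|\nabla u(0)|\,t^2/c^2+o(t^2)$, the choice of $c$ gives $u(x_{2t})<0$ for small $t$.
\end{proof}

Soravia's theorem is the smooth case, which we obtain with one derivative less than in \cite{so20}.

\begin{cor}\label{cormain}
Let $f$ be of class $C^1$ and $u\in C^2(\R^n)$, and assume (\ref{eqtangent}) and (\ref{eqpde}). Then $\mathcal T$ is STLA at $\bar x$, and the bound (\ref{eqestimate}) is achieved by piecewise constant controls with at most one switch.
\end{cor}

\begin{proof}
By the product rule, $H(a_i,a_j)=D^2u\,f_i\cdot f_j+(Df_j\,f_i)\cdot\nabla u$ at $\bar x$. Therefore
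$$Q(a_1,a_2)=D^2u\,(f_1+f_2)\cdot(f_1+f_2)+(Df_1\,f_1+2Df_2\,f_1+Df_2\,f_2)\cdot\nabla u,$$
which is minus the expression in braces in (\ref{eqpde}). Thus (\ref{eqpde}) says exactly that $Q(a_1,a_2)<0$ for some $a_1,a_2\in A$, and Theorem \ref{thmmain} applies.
\end{proof}

This completes the proof of the main theorem. The rest of the paper concerns its converse.

\subsection{A necessary condition}

For smooth data we can follow $u$ under an arbitrary control. The next formula is the classical Chen--Fliess expansion stopped at second order, see for instance \cite[Section 4]{blm}.

\begin{lem}\label{lemexp}
Let $f$ be of class $C^1$ and $u\in C^2(\R^n)$. The trajectories of (\ref{eqsys}) satisfy
\begin{equation}\label{eqexp}
u(x_t)-u(x)=\int_0^th(x,a_s)\,ds+\int_0^t\!\!\int_0^sH(a_r,a_s)\,dr\,ds+R,
\end{equation}
where $R=o(t^2)$ as $(x,t)\to(\bar x,0)$, uniformly in the control. If $f$ is of class $C^2$ and $u\in C^3(\R^n)$, then $R=O(t^3+t^2|x-\bar x|)$.
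\end{lem}

\begin{proof}
The left hand side is $\int_0^th(x_s,a_s)\,ds$, and for each fixed $s$
$$h(x_s,a_s)=h(x,a_s)+\int_0^sf(x_r,a_r)\cdot\nabla h(x_r,a_s)\,dr.$$
By (\ref{eqspeed}) and uniform continuity, the last integrand is $H(a_r,a_s)+o(1)$. For the smoother data it is locally Lipschitz in $x_r$, uniformly in the controls, so the error is $O(t+|x-\bar x|)$.
\end{proof}

The following is the case of the necessary condition of \cite{bfs} that we need.

\begin{prop}\label{propnec}
Let $f$ be of class $C^1$, $u\in C^2(\R^n)$, $\nabla u(\bar x)\neq0$, and assume (\ref{eqtangent}). Suppose that $H(a,b)=Sa\cdot b$ on $A\times A$ for a symmetric positive semidefinite matrix $S$. Then no estimate $T(x)\leq C|x-\bar x|^\theta$ holds near $\bar x$ with $\theta=1/2$. If $f$ is of class $C^2$ and $u\in C^3(\R^n)$, none holds with $\theta>1/3$.
\end{prop}

\begin{proof}
Put $y_s=\int_0^sa_r\,dr$. The double integral in (\ref{eqexp}) is
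$$\int_0^tSy_s\cdot\dot y_s\,ds=\tfrac12Sy_t\cdot y_t\geq0.$$
Let $x=\bar x+\varepsilon\nabla u(\bar x)$ with $\varepsilon\to0+$. If the estimate held, some trajectory from $x$ would reach $\mathcal T$ at a time $t=O(\varepsilon^\theta)$. In both cases of the statement this gives $R=o(\varepsilon)$. By (\ref{eqtangent}), the first integral in (\ref{eqexp}) is $O(\varepsilon t)=o(\varepsilon)$. We obtain the contradiction
$$0\geq u(x_t)-u(\bar x)\geq u(x)-u(\bar x)+o(\varepsilon)=\varepsilon|\nabla u(\bar x)|^2+o(\varepsilon).$$
\end{proof}

\section{Symmetric systems}

Let $A=B_1(0)\subset\R^m$ and $f(x,a)=\sigma(x)a$, where the matrix $\sigma$ has columns $\sigma_1,\dots,\sigma_m$. For $\sigma$ of class $C^1$ and $u\in C^2$, define
\begin{equation}\label{eqsk}
S_{ij}=\sigma_j\cdot\nabla(\nabla u\cdot\sigma_i)(\bar x),\qquad
K=\begin{pmatrix}S^*&{}^tS\\S&S^*\end{pmatrix},
\end{equation}
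where $S=S^*+S^e$ is the decomposition into symmetric and skew symmetric parts. Then $H(a,b)=Sa\cdot b$, and $Q$ is the quadratic form of the symmetric matrix $K$. We begin with the linear algebra of \cite[Proposition 4.4 and Theorem 4.6]{so20}, which holds for any square matrix $S$.

\begin{lem}\label{lemalg}
(i) $K$ is positive semidefinite if and only if $S$ is symmetric and positive semidefinite.

\noindent(ii) If $(a_1,a_2)$ is an eigenvector of $K$ with eigenvalue $\lambda\neq0$, then $|a_1|=|a_2|$.
\end{lem}

\begin{proof}
(i) For $w=(a,-a)$ we have $Kw=(S^ea,S^ea)$, so $Kw\cdot w=0$. If $K$ is positive semidefinite, this forces $Kw=0$ for all $a$, that is $S^e=0$. When $S^e=0$, the quadratic form of $K$ is $S(a_1+a_2)\cdot(a_1+a_2)$, and both implications follow.

(ii) Subtracting the two block rows of the eigenvalue equation gives $\lambda(a_1-a_2)=-S^e(a_1+a_2)$. The scalar product with $a_1+a_2$ yields $\lambda(|a_1|^2-|a_2|^2)=0$.
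\end{proof}

The next statement contains \cite[Theorem 4.5 and Proposition 4.7]{so20}.

\begin{thm}\label{thmsym}
Let $\sigma$ be of class $C^1$, $u\in C^2(\R^n)$, $\nabla u(\bar x)\neq0$, and assume (\ref{eqtangent}). The following are equivalent.
\begin{enumerate}[(i)]
\item The inequality (\ref{eqpde}) holds.
\item For some $C$, $T(x)\leq Cd(x)^{1/2}$ near $\bar x$.
\item For some $C$, the estimate (\ref{eqestimate}) holds.
\item $S$ is not a symmetric positive semidefinite matrix.
\item $K$ has a negative eigenvalue.
\end{enumerate}
In this case, any eigenvector of norm $\sqrt2$ for the least eigenvalue of $K$ is a pair of admissible controls minimising $Q$ on $A\times A$.
\end{thm}

\begin{proof}
Assume (i) and choose $a_1,a_2\in A$ with $Q=Q(a_1,a_2)<0$. Let $x\notin\mathcal T$ be close to $\bar x$. As in \cite[Remark 3.5]{so20}, changing the sign of both controls preserves $Q$, so we may suppose that $h(x,a_1)+h(x,a_2)\leq0$. Comparing $x$ with a nearest point of $\mathcal T$ gives $u(x)-u(\bar x)\leq Ld(x)$, where $L$ is a Lipschitz constant of $u$ near $\bar x$. For the control (\ref{eqswitch}), the double integral in (\ref{eqexp}) at time $2t$ is $Qt^2/2$. Hence
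$$u(x_{2t})-u(\bar x)\leq Ld(x)+\frac Q2\,t^2+o(t^2).$$
For $t=c\,d(x)^{1/2}$ with a fixed $c>(2L/|Q|)^{1/2}$, this is negative when $x$ is close to $\bar x$. Thus (ii) holds.

Next, (ii) implies (iii) because $d(x)\leq|x-\bar x|$. Proposition \ref{propnec} shows that (iii) implies (iv), and Lemma \ref{lemalg}(i) that (iv) implies (v).

Finally, let the least eigenvalue $\lambda$ of $K$ be negative. A corresponding eigenvector of norm $\sqrt2$ lies in $A\times A$ by Lemma \ref{lemalg}(ii). It minimises $Q$ on the larger set $B_{\sqrt2}(0)\subset\R^{2m}$, with value $2\lambda<0$. This gives (i) and the last assertion.
\end{proof}

\section{Nonlinear affine systems}

We keep $A=B_1(0)$ and add a drift, $f(x,a)=\sigma_0(x)+\sigma(x)a$. With $S$ and $K$ as in (\ref{eqsk}), we have $H(a,b)=\alpha+\beta\cdot a+\gamma\cdot b+Sa\cdot b$, where
$$\alpha=\sigma_0\cdot\nabla(\nabla u\cdot\sigma_0)(\bar x),\quad
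\beta_j=\sigma_j\cdot\nabla(\nabla u\cdot\sigma_0)(\bar x),\quad
\gamma_j=\sigma_0\cdot\nabla(\nabla u\cdot\sigma_j)(\bar x).$$
Consequently
\begin{equation}\label{eqaffine}
Q(a_1,a_2)=4\alpha+(3\beta+\gamma)\cdot a_1+(\beta+3\gamma)\cdot a_2
+K\begin{pmatrix}a_1\\a_2\end{pmatrix}\cdot\begin{pmatrix}a_1\\a_2\end{pmatrix}.
\end{equation}

\begin{thm}\label{thmaffine}
Let $\sigma_0,\sigma$ be of class $C^1$, $u\in C^2(\R^n)$, $\nabla u(\bar x)\neq0$, and assume (\ref{eqtangent}) and $\alpha\leq0$. The following are equivalent.
\begin{enumerate}[(i)]
\item The inequality (\ref{eqpde}) holds.
\item For some $C$, the estimate (\ref{eqestimate}) holds.
\item $(\alpha,\beta,\gamma)\neq0$, or $K$ has a negative eigenvalue.
\end{enumerate}
\end{thm}

\begin{proof}
By Corollary \ref{cormain}, (i) implies (ii). If (iii) fails, then $H(a,b)=Sa\cdot b$, with $S$ symmetric and positive semidefinite by Lemma \ref{lemalg}(i). Hence (ii) fails by Proposition \ref{propnec}.

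If (i) fails, then $Q\geq0$ on $A\times A$, while $Q(0,0)=4\alpha\leq0$. Thus $\alpha=0$ and the origin is an interior minimum point of (\ref{eqaffine}). The gradient vanishes there, so $\beta=\gamma=0$, and the Hessian $2K$ is positive semidefinite. Hence (iii) fails.
\end{proof}

\begin{rem}
Since $\gamma_j-\beta_j=[\sigma_0,\sigma_j]\cdot\nabla u(\bar x)$, the sufficient condition of \cite[Theorem 5.2]{so20} asks, besides $\alpha\leq0$, that $\gamma\neq\beta$ or that $K$ have a negative eigenvalue. It therefore implies (iii). In the remaining case of (iii) we have $\gamma=\beta$ and $(\alpha,\beta)\neq0$, so $H(a,a)<0$ for $a=-\varepsilon\beta$ and small $\varepsilon>0$. This is the single field condition of \cite[Corollary 5.4]{so20}, and we recover the alternative in \cite[Proposition 5.5]{so20}.

If the fields are of class $C^2$ and $u\in C^3$, Proposition \ref{propnec} shows that Theorems \ref{thmsym} and \ref{thmaffine} remain true with the exponent in (\ref{eqestimate}) replaced by any $\theta\in(1/3,1/2]$.
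\end{rem}

\section{Examples}

In each example $\bar x$ is the origin and (\ref{eqtangent}) holds. Letters $x,y,z,w$ now denote coordinates, and superscripts denote the components of a control.

\begin{exa}\label{exmisprint}
The trace term of (\ref{eqpde}) cannot be written with $f_1\otimes f_2$. In $\R^2$, let $f=(a,0)$ with $a\in[-1,1]$, and $u(x,y)=y+x^2$. For $a_1=1$ and $a_2=-1$ we have $-\Tr(D^2u\;f_1\otimes f_2)=2>0$, and the other terms vanish because the fields are constant. However, $u\geq\varepsilon$ along every trajectory from $(0,\varepsilon)$, so the target is not STLA. Here $Q(a_1,a_2)=2(a_1+a_2)^2$, and (\ref{eqpde}) fails.
\end{exa}

\begin{exa}(A nonsmooth Heisenberg system)
In $\R^3$, let $u=z$ and
$$\dot x=(1+|y|^{1/2})a^1,\quad \dot y=(1+|x|^{1/2})a^2,\quad \dot z=ya^1-xa^2,\qquad |a|\leq1.$$
The function $h=ya^1-xa^2$ is smooth, and $Q(a_1,a_2)=-2$ for $a_1=(1,0)$, $a_2=(0,1)$. Theorem \ref{thmmain} gives (\ref{eqestimate}). Yet the fields are not Lipschitz continuous, and the end point $(t,t+t^{3/2},-t^2)$ of the one switch trajectory from the origin has no second order Taylor expansion.
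\end{exa}

\begin{exa}
The assumption $\alpha\leq0$ cannot be dropped from the equivalence of (i) and (ii) in Theorem \ref{thmaffine}. In $\R^4$, let $u=z$ and
$$\dot x=a^1,\quad\dot y=a^2,\quad\dot w=1,\quad\dot z=\frac w2+ya^1-xa^2,\qquad|a|\leq1.$$
Here $\alpha=1/2$ and $H(a,b)=1/2-\det(a,b)$. Thus $Q(a_1,a_2)=2-2\det(a_1,a_2)\geq0$, and (\ref{eqpde}) fails. Starting from $x=y=w=0$, $z=\varepsilon>0$, we have
$$z_t=\varepsilon+\frac{t^2}4-J,\qquad J=\int_0^t\!\!\int_0^s\det(a_r,a_s)\,dr\,ds.$$
A piecewise constant control with at most one switch, at time $\tau\in[0,t]$, gives $J\leq\tau(t-\tau)\leq t^2/4$. Hence it never reaches the target.

As in Dido's problem, three segments do better than two. Use the unit controls with angles $0$, $\pi/3$, $2\pi/3$, each for a time $t/3$. Then $J=\sqrt3\,t^2/6$. From any initial point $\xi$ near the origin, Lemma \ref{lemexp} gives
$$z_t\leq|\xi|+O(t|\xi|)-\Big(\frac{\sqrt3}6-\frac14\Big)t^2+o(t^2).$$
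Since $\sqrt3/6>1/4$, this is negative for $t=C|\xi|^{1/2}$, with $C$ large and $\xi\neq0$ small. So (\ref{eqestimate}) holds. In particular, the conjecture in the introduction of \cite{so20}, that one switch suffices whenever a smooth target is STLA, is false for general systems.
\end{exa}

\end{document}
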